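# Testing the Number of Factors in Tensor Factor Models: A Gumbel Law and the Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the number of factors in a two-dimensional panel rest on the Tracy–Widom law for the largest singular value of a noise matrix. We find the corresponding law for panels with $d\ge3$ dimensions. Suppose the errors are i.i.d. Gaussian and all dimensions are of order $N$, in arbitrary proportions. Then the largest singular value of the noise tensor has Gumbel fluctuations of order $N^{-1/2}$ around an explicit center. The same law holds for the residuals of tensor PCA when the fitted factors have comparable strengths of at least $N^{(d-1)/2}\log^2N$, which includes strong factors. The resulting test has exact asymptotic size. In models of bounded rank it detects omitted factors of strength of order $\sqrt N$, whereas a factor separates from the noise in a matricization only at order $N^{d/4}$. Against an omitted rank-one factor whose loadings are orthogonal to the existing ones in at least two modes, the test attains the minimax detection boundary, including its constant. The statistic requires a best rank-one approximation, and we do not claim that it can be computed in polynomial time.

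**Keywords:** Multidimensional panel data, number of factors, weak factors, tensor spectral norm, Gumbel distribution, detection boundary.

## 1 Introduction

The first decision in any factor analysis is how many factors to keep. For two-dimensional panels, random matrix theory turns this decision into a formal test. The largest singular value of a Gaussian matrix has a Tracy–Widom limit, see Johnstone (2001), and Onatski (2009) builds a test for the number of factors on limits of this type.

Many economic panels have three or more indices, such as firm, characteristic, and time. Babii, Ghysels, and Pan (2022) model such a panel as a tensor of low multilinear rank plus noise. They estimate it by applying PCA to each matricization, a method they call TPCA. They also obtain a Tracy–Widom test for the number of factors, assuming Gaussian errors and strong factors. For consistent rank estimators in a related model, see Han, Chen, and Zhang (2022).

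Matricization is costly when factors are weak. If all dimensions are of order $N$, a factor separates from the noise eigenvalues of a matricization only when its strength is of order $N^{d/4}$; see Ben Arous, Huang, and Huang (2023). Least squares on the tensor itself works at order $\sqrt N$; see Zhang and Xia (2018). The natural statistic at this scale is the largest singular value of the residual *tensor*. To use it, one needs its null distribution.

We make three contributions, all for i.i.d. Gaussian errors and dimensions of the same order.

(a) For every $d\ge3$ and all aspect ratios, the largest singular value of the noise tensor has a Gumbel limit with explicit centering and scaling.

(b) This limit is unchanged when sufficiently strong factors of comparable strength are removed by TPCA and the variance is estimated. A variant of the test controls size whatever the factor strengths.

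(c) Consider an omitted rank-one factor whose loadings are orthogonal to the existing ones in at least two modes. The power of the test tends to one above an explicit strength $\delta_*\asymp\sqrt N$. Below $\delta_*$, no test has worst-case power asymptotically larger than its size.

The last property contrasts with the matrix case, where tests with nontrivial power exist below the threshold of the largest eigenvalue; see Onatski, Moreira, and Hallin (2013).

The closest predecessor of (a) is Subag and Zeitouni (2017). They prove a Gumbel limit for *symmetric* Gaussian tensors, using the second-moment computation of Subag (2017). A panel has a separate loading vector in each mode, and less is known in this case. Kuriki and Takemura (2001) give tail approximations for fixed dimensions. The leading-order value has been studied through an upper bound by Dartois and McKenna (2024), under a convergence assumption by Subag (2023), for equal dimensions by Bates and Sohn (2025), and through Gaussian comparison by Stojnic (2025). Kivimae (2023) carries out the second-moment method for two loading vectors that each enter with high degree. To our knowledge, no limit distribution was available for the multilinear case, even for an $N\times N\times N$ array.

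For (c), Jagannath, Lopatto, and Miolane (2020) find the sharp threshold for a single symmetric spike. For a single asymmetric spike, Barbier, Macris, and Miolane (2017) compute the mutual information when $d=3$ and the loadings have i.i.d. entries. Seddik, Guillaud, and Couillet (2024) derive the formulas in Theorem 3.2(i) under assumptions on a sequence of critical points. Azaïs, Dalmao, and De Castro (2026) study a spacing test for a spiked tensor.

Our proof of the limit law does not count pairs of critical points. We start from the formula for the density of a maximum in Azaïs and Wschebor (2009). As in Huang and Sellke (2023), we condition on one critical point and bound the field at each overlap with it. There are two main new steps. An explicit choice of parameters makes this bound succeed for all overlaps and aspect ratios. A symmetry argument then reduces the density formula to a differential equation whose solution is the Gumbel law.

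Section 2 describes the model. Section 3 studies the largest singular value, Section 4 presents the test, and Section 5 concludes. All proofs are in the Appendix.

**Notation:** Let $\mathbb S$ be the set of tuples $u=(u_1,\dots,u_d)$ of unit vectors $u_j\in\mathbb R^{N_j}$. We also write $u$ for the outer product $u_1\circ\dots\circ u_d$. For a tensor $\mathbf A$, put $\mathbf A(u)=\langle\mathbf A,u\rangle$. Its largest singular value, or spectral norm, is $\|\mathbf A\|=\max_{u\in\mathbb S}\mathbf A(u)$. Its Frobenius norm is $\|\mathbf A\|_F$, its mode-$j$ matricization is $\mathbf A_{(j)}$, and $\times_j$ is the mode-$j$ product. We put $N=\min_jN_j$, $N_*=\prod_jN_j$, and $n_j=N_j-1$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2 Tensor Factor Models

We observe
$$\mathbf Y=\mathbf X+\mathbf U\in\mathbb R^{N_1\times\dots\times N_d},\qquad \mathbf X=\mathbf G\times_1\Lambda_1\cdots\times_d\Lambda_d,$$
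where $\mathbf X$ is deterministic. The number of factors in mode $j$ is $R_j=\operatorname{rank}\mathbf X_{(j)}$. Let $P_j$ be the projection on the column space of $\mathbf X_{(j)}$.

**Assumption 2.1.** The order $d\ge3$ is fixed, $N\to\infty$, and $\max_jN_j\le CN$. The entries of $\mathbf U$ are i.i.d. $N(0,\sigma^2)$.

Our results involve a few functions of the dimensions. For $m\ge0$, let $g_j=g_j(m)$ be the positive root of $g_j(m+g_j)=n_j$, and put
$$f(m)=m+\sum_jg_j,\qquad \ell(m)=\frac12\sum_jn_j\log\frac{n_j}{g_j^2}-\frac12mf(m).$$
For $m>0$, also put
$$x_j(m)=\frac m{m+g_j}=1-\frac{g_j^2}{n_j},\qquad \Delta(m)=m\prod_jx_j(m)^{-1/2}.$$

**Proposition 2.1.** *Under Assumption 2.1, $f$ is strictly convex, $\ell'=-mf'$, and $(\log\Delta)'=f'/m$. The function $\ell$ has a unique positive root $m_*$, and it satisfies $m_*\asymp\sqrt N$ and $f'(m_*)\ge c$.*

Where $f'(m)>0$, define
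$$\kappa(m)=2^{1-d/2}\Big\{2\pi f'(m)\prod_j\big(1+g_j^2/n_j\big)\Big\}^{-1/2}.$$
The constants of the test are
$$s=f(m_*),\qquad \kappa_*=\kappa(m_*),\qquad \delta_*=\Delta(m_*).$$
For $\delta\ge\delta_*$, let $m_\delta\ge m_*$ be the solution of $\Delta(m)=\delta$.

**Remark 2.1.** All constants come from one scalar equation. For an $N\times N\times N$ panel, $m_*\approx1.083\sqrt N$, $s\approx2.870\sqrt N$, and $\delta_*\approx2.090\sqrt N$.

## 3 The Largest Singular Value

### 3.1 Pure Noise

Our main result is the following:

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Then for every $x\in\mathbb R$,*
$$\Pr\left(m_*\Big(\frac{\|\mathbf U\|}\sigma-s\Big)+\log\frac{m_*}{\kappa_*}\le x\right)\to\exp(-e^{-x}).$$

**Remark 3.1.** The fluctuations are of order $N^{-1/2}$, compared with $N^{-1/6}$ for a matrix. The restriction $d\ge3$ is already visible in Proposition 2.1: since $f'(0)=1-d/2$, the function $\ell$ has no positive root when $d=2$.

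### 3.2 One Weak Factor

The next result shows that a factor moves the largest singular value as soon as it can be detected at all.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $\sigma=1$. Let $\mathbf Y=\delta v+\mathbf U$ with $v\in\mathbb S$ and $0\le\delta\le C\sqrt N$. Fix $\epsilon\in(0,1)$.*

*(i) If $\delta\ge(1+\epsilon)\delta_*$ and $\hat u$ maximizes $\mathbf Y(u)$, then uniformly in $\delta$ and $v$,*
$$\|\mathbf Y\|=f(m_\delta)+o_P(\sqrt N),\qquad \langle\hat u_j,v_j\rangle^2=x_j(m_\delta)+o_P(1),\qquad \langle\hat u,v\rangle=\frac{m_\delta}\delta+o_P(1).$$

*(ii) If $\delta\le(1-\epsilon)\delta_*$ and $v$ is uniform on $\mathbb S$ and independent of $\mathbf U$, then the total variation distance between the laws of $\mathbf Y$ and $\mathbf U$ tends to zero.*

In case (i), Proposition 2.1 gives $f(m_\delta)\ge s+c\sqrt N$.

## 4 Testing the Number of Factors

For fixed $k=(k_1,\dots,k_d)$, we test
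$$H_0:\ R_j\le k_j\text{ for all }j\qquad\text{vs.}\qquad H_1:\ R_j>k_j\text{ for some }j.$$
The procedure has three steps:

1. Let $\hat P_j$ project on the $k_j$ leading left singular vectors of $\mathbf Y_{(j)}$. Compute the TPCA fit $\hat{\mathbf X}=\mathbf Y\times_1\hat P_1\cdots\times_d\hat P_d$ and $\hat\sigma^2=\|\mathbf Y-\hat{\mathbf X}\|_F^2/N_*$.
2. Compute $T=\|\mathbf Y-\hat{\mathbf X}\|/\hat\sigma$ and $S=m_*(T-s)+\log(m_*/\kappa_*)$.
3. Reject at level $\alpha\in(0,1)$ if the p-value $1-\exp(-e^{-S})$ is below $\alpha$.

For $k=0$, this is the likelihood ratio test against one factor. We also consider the statistic $\tilde S$ obtained by replacing $T$ with
$$\tilde T=\frac{\inf_{\mathbf X'}\|\mathbf Y-\mathbf X'\|}{\inf_{\mathbf X'}\|\mathbf Y-\mathbf X'\|_F/\sqrt{N_*}},$$
where both infima run over the tensors that satisfy $H_0$.

### 4.1 Size

**Assumption 4.1.** $R_j=k_j$ for all $j$. The nonzero singular values of all $\mathbf X_{(j)}$ lie in $[\delta_0,C\delta_0]$, where $\delta_0\ge\sigma N^{(d-1)/2}\log^2N$.

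This covers $\mathbf X=0$ with $k=0$, as well as the strong factor model, in which $\delta_0\asymp\sigma N^{d/2}$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds.*

*(i) Under Assumption 4.1, $\Pr(S\le x)\to\exp(-e^{-x})$ for all $x$.*

*(ii) The test based on $\tilde S$ rejects with probability at most $\alpha+o(1)$, uniformly over all $\mathbf X$ that satisfy $H_0$.*

### 4.2 Power

For $\mathbf X$ satisfying Assumption 4.1, let $\mathcal V$ be the set of $v\in\mathbb S$ such that $P_jv_j=0$ in at least two modes. For $v\in\mathcal V$ and $\delta>0$, the model
$$\mathbf Y=\mathbf X+\sigma\delta v+\mathbf U\tag{1}$$
has an additional factor in those modes.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and fix $K\in\mathbb N$ and $\epsilon\in(0,1)$.*

*(i) There is $A<\infty$ with the following property. If all $R_j\le K$ and, for some $j$, the $(k_j+1)$-th singular value of $\mathbf X_{(j)}$ is at least $A\sigma\sqrt N$, then the power of both tests tends to one.*

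*(ii) In model (1) with Assumption 4.1 and $\delta\ge(1+\epsilon)\delta_*$, the power of the test based on $S$ tends to one, uniformly over $v\in\mathcal V$.*

*(iii) In model (1) with Assumption 4.1 and $\delta\le(1-\epsilon)\delta_*$, every test of asymptotic level $\alpha$ has smallest power over $v\in\mathcal V$ at most $\alpha+o(1)$. This holds even if $\mathbf X$, $\sigma$, and $\delta$ are known.*

**Remark 4.1.** Computing a tensor spectral norm is NP-hard in the worst case; see Hillar and Lim (2013). Alternating least squares, with any number of starting values, gives a lower bound on $T$. It therefore gives a test of asymptotic level at most $\alpha$ under the conditions of Theorem 4.1(i). The exact size and the power results concern the global maximum.

## 5 Conclusion

In Gaussian panels with at least three dimensions of comparable size, the Gumbel law takes the role that the Tracy–Widom law has for matrices. It gives closed-form p-values for the number of factors, and the resulting test attains the sharp detection boundary in model (1).

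We have not treated non-Gaussian or dependent errors, or dimensions of different orders. We have also not assessed the finite-sample accuracy of the approximation.

# APPENDIX

Throughout, $\sigma=1$, $N$ is large, and $M=\|\mathbf U\|$. A norm is differentiable almost everywhere, so the maximizing rank-one tensor $u^*$ is almost surely unique.

## A.1 Auxiliary Results

**Proof of Proposition 2.1.** The function $g_j=(\sqrt{m^2+4n_j}-m)/2$ is strictly convex, with $g_j'=-g_j/(m+2g_j)$. Hence
$$\ell'+mf'=\sum_j\Big[\frac{n_j}{m+2g_j}-\frac{g_j}2-\frac{mg_j}{2(m+2g_j)}\Big]=0,$$
$$2(\log\Delta)'=\frac{2-d}m+\sum_j\frac1{m+2g_j}=\frac{2f'}m.$$
We have $\ell(0)=0$, $f'(0)=1-d/2<0$, and $f'(m)\to1$ as $m\to\infty$. So $\ell$ first increases and then decreases to $-\infty$, and $f'>0$ at its positive root. Both $m_*/\sqrt N$ and $f'(m_*)$ are positive continuous functions of $(n_j/N)_j$, which ranges over a compact subset of $(0,\infty)^d$. ∎

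The first lemma is an exponential form of Slepian's inequality. Bounds of this type are used by Stojnic (2025).

**Lemma A.1.** *Let $Z$ be a centered Gaussian field on the product of the unit spheres of $\mathbb R^{r_1},\dots,\mathbb R^{r_d}$. Suppose $\mathbb EZ(w)Z(w')=\xi(\rho)$, where $\rho_j=\langle w_j,w_j'\rangle$ and $\xi$ is a multi-affine polynomial with nonnegative coefficients. Put $a_j=\partial_j\xi(\mathbf 1)$. Then for $\nu>0$ and $c_j\in(0,1)$,*
$$2\log\mathbb Ee^{\nu\max Z}\le\nu^2\Big[\xi(\mathbf 1)+\sum_j\frac{a_j c_j^2}{1-c_j^2}\Big]-2\sum_jr_j\log c_j.$$

*Proof.* On $[-1,1]^d$ we have $1-\prod_{j\in J}\rho_j\le\sum_{j\in J}(1-\rho_j)$, as one checks at the vertices. Hence $\xi(\rho)+\sum_ja_j\ge\xi(\mathbf 1)+\sum_ja_j\rho_j$, with equality at $\rho=\mathbf 1$.

Let $\zeta\in\mathbb R$ and $G_j\in\mathbb R^{r_j}$ be independent standard Gaussian. By Slepian's inequality, see Vershynin (2018), Theorem 7.2.1, the variable $\max Z+(\sum_ja_j)^{1/2}\zeta$ is stochastically dominated by $\xi(\mathbf 1)^{1/2}\zeta+\sum_j\sqrt{a_j}\|G_j\|$. Take exponential moments and use
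$$\nu\sqrt{a_j}\|G_j\|\le\frac{\nu^2a_j}{2(1-c_j^2)}+\frac{1-c_j^2}2\|G_j\|^2,\qquad \mathbb Ee^{(1-c_j^2)\|G_j\|^2/2}=c_j^{-r_j}.\qquad∎$$

In particular, $\Pr(M>C\sqrt N)\le e^{-cN}$ for a large $C$.

Let $e\in\mathbb S$ consist of the first basis vectors. Let $Z(u)$ be the multilinear form obtained from $\mathbf U$ by setting to zero all entries with at most one index different from 1. The deleted entries are the value and the spherical gradient of $\mathbf U(\cdot)$ at $e$. Conditionally on $e$ being a critical point with value $t$, the field is therefore
$$H_t(u)=t\prod_ju_{j1}+Z(u).$$

Put $D=\sum_jn_j$. Let $W$ be the symmetric $D\times D$ matrix with zero diagonal blocks whose $(j,l)$ block contains the entries of $\mathbf U$ with indices different from 1 exactly in modes $j$ and $l$. For $u_j=((1-\|z_j\|^2)^{1/2},z_j)$ and $z=(z_1,\dots,z_d)$,
$$\prod_ju_{j1}=1-\tfrac12\|z\|^2+O(\|z\|^4),\qquad Z(u)=\tfrac12z^\top Wz+O(M\|z\|^3).\tag{A.1}$$
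So the Hessian of $H_t$ at $e$ is $W-tI$.

The next lemma is the key estimate. Put $q_j=|u_{j1}|$, $Q=\prod_jq_j$, and $\Gamma=(1-Q)\sum_jq_j^2$.

**Lemma A.2.** *There are $c,C$ such that for all $\gamma\in[1/N,1]$, with probability at least $1-N^Ce^{-cN\gamma}$,*
$$|Z(u)|\le s(1-Q)-c\sqrt N\,\Gamma\quad\text{for all }u\text{ with }\Gamma\ge\gamma.\tag{A.2}$$
*Moreover, there is $\beta\asymp\sqrt N$ such that $\Pr(\lambda_{\max}(W)>s-2\beta)\le Ce^{-cN}$.*

*Proof.* Changing the sign of $u_j$ does not change $|Z|$, so we may take $u_j=(q_j,(1-q_j^2)^{1/2}w_j)$. Fix $q$ with $Q<1$. As a field in $w$, $Z$ has covariance
$$\xi(\rho)=\sum_{|J|\ge2}\prod_{j\in J}(1-q_j^2)\rho_j\prod_{j\notin J}q_j^2.\tag{A.3}$$
With $p_j=\prod_{l\ne j}q_l$, this gives
$$a_j=(1-q_j^2)(1-p_j^2),\qquad \xi(\mathbf 1)=1-Q^2+\sum_j\big[a_j-(1-q_j^2)\big].$$
Since $q_jp_j=Q$, the bracket in Lemma A.1 equals
$$1-Q^2+\sum_j\frac{(c_j-Q)^2-(c_jq_j-p_j)^2}{1-c_j^2}.$$

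Write $m=m_*$ and $g_j=g_j(m_*)$. Define $\tau_j\in(0,1)$ by $(1-\tau_j)/(1+\tau_j)=g_j/\sqrt{n_j}$; then $\tau_j\ge c$. Choose
$$\nu=\frac m{1+Q},\qquad h=\frac{1-Q}{1+Q},\qquad c_j=\frac{1-h\tau_j}{1+h\tau_j}.$$
Direct substitution gives
$$\nu^2(1-Q^2)=m^2h,\qquad \frac{\nu^2(c_j-Q)^2}{1-c_j^2}=m^2h\frac{(1-\tau_j)^2}{4\tau_j}=mhg_j,$$
as well as $\nu s(1-Q)=mhs$ and $-\log c_j=2\operatorname{artanh}(h\tau_j)$. The equation $\ell(m)=0$ reads $ms=4\sum_jn_j\operatorname{artanh}\tau_j$. Since $s=m+\sum_jg_j$, Lemma A.1 yields
$$2\log\mathbb Ee^{\nu[\max_wZ-s(1-Q)]}\le-4\sum_jn_j\big[h\operatorname{artanh}\tau_j-\operatorname{artanh}(h\tau_j)\big]-\nu^2\sum_j(c_jq_j-p_j)^2.$$

By the power series of $\operatorname{artanh}$, each bracket on the right is at least $h(1-h^2)\tau_j^3/3\ge cQ(1-Q)$. Also $c_j\ge c$ and $(c_jq_j-p_j)^2\ge c_j^2q_j^2-2Q$, so $Q+\sum_j(c_jq_j-p_j)^2\ge c\sum_jq_j^2$. The right side is therefore at most $-cN\Gamma$.

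By Markov's inequality, applied to $Z$ and $-Z$, the bound in (A.2) holds at this $q$ outside an event of probability $2e^{-cN\Gamma}$. Take a union bound over a grid of mesh $N^{-2}$ in the angles $\arccos q_j$. On $\{M\le C\sqrt N\}$, rounding to the grid changes both sides of (A.2) by $O(N^{-3/2})$, which is $o(\sqrt N\gamma)$. This proves (A.2).

For the second claim, let $z$ be a leading eigenvector of $W$ with norm $r$, a small constant. Then $\Gamma\ge r^2/4$. Apply (A.2) with $\gamma=r^2/4$ and use (A.1). This gives $\lambda_{\max}(W)\le s-(c-Cr)\sqrt N$ with probability at least $1-N^Ce^{-cNr^2/4}$. Now fix $r$ small enough. ∎

We next count local maxima, identifying the $2^{d-1}$ tuples that have the same outer product. Let $b_N=2^{1-d}\operatorname{Vol}(\mathbb S)(2\pi)^{-(D+1)/2}$ and $J_t=\det(tI-W)\mathbf 1\{W\prec tI\}$. Let $F\ge0$ be a Borel function that is invariant under simultaneous orthogonal transformations of $u$ and $\mathbf U$ in each mode. The Kac–Rice formula states that
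$$\mathbb E\sum_{u\text{ local max}}F(u,\mathbf U)=b_N\int e^{-t^2/2}\,\mathbb E\big[J_tF(e,H_t)\big]\,dt;\tag{A.4}$$
see Azaïs and Wschebor (2009), Chapters 6–7. Here it is the area formula for the map $(u,\mathbf U)\mapsto\mathbf U$ on the manifold of critical pairs, so Borel weights are allowed. Put $\lambda(t)=b_Ne^{-t^2/2}\mathbb EJ_t$.

**Lemma A.3.** *For a small $c$ and any fixed $A$, uniformly over $m\in[m_*-c\sqrt N,A\sqrt N]$ and $t=f(m)$,*
$$\lambda(t)=(1+o(1))\kappa(m)e^{\ell(m)},\qquad \mathbb EJ_t^2\le C(\mathbb EJ_t)^2.$$
*If $W$ is replaced by $W+B$ for a fixed symmetric $B$, then $\mathbb EJ_t$ grows by a factor of at most $Ce^{C\|B\|_F}$.*

*Proof.* Choose $c$ so that $t\ge s-\beta$ and $f'(m)$ is bounded away from zero. Put $\mathcal D=\prod_i\max\{|t-\lambda_i(W)|,\beta\}$. By the Hoffman–Wielandt inequality, $\log\mathcal D$ is Lipschitz in the Frobenius norm with constant $\sqrt D/\beta=O(1)$. Gaussian concentration gives $\mathbb E\mathcal D^2\le C(\mathbb E\mathcal D)^2$.

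Both $J_t$ and $|\det(tI-W)|$ are at most $\mathcal D$. By Lemma A.2, $J_t=\det(tI-W)=\mathcal D$ outside an event of probability $Ce^{-cN}$. By Cauchy–Schwarz, the three expectations agree up to a factor $1+o(1)$. This proves the last two claims and reduces the first to $\mathbb E\det(tI-W)$.

Expand the determinant. Only permutations made of fixed points and transpositions between different blocks have nonzero mean, with weights $t$ and $-1$ respectively. Hence $\mathbb E\det(tI-W)$ equals $\prod_jn_j!$ times the coefficient of $\prod_jz_j^{n_j}$ in $\exp(t\sum_jz_j-\sum_{j<l}z_jz_l)$. Cauchy's formula on $z_j=g_je^{i\theta_j}$ expresses this coefficient as
$$\prod_jg_j^{-n_j}\exp\Big(t\sum_jg_j-\sum_{j<l}g_jg_l\Big)\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{\psi(\theta)}d\theta,$$
where
$$\psi(\theta)=t\sum_jg_j(e^{i\theta_j}-1)-\sum_{j<l}g_jg_l(e^{i(\theta_j+\theta_l)}-1)-i\sum_jn_j\theta_j.$$

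The equations $g_j(m+g_j)=n_j$ give $\nabla\psi(0)=0$ and $-\nabla^2\psi(0)=\Omega:=\operatorname{diag}(n_j+g_j^2)-gg^\top$. Since $\sum_jg_j^2/(n_j+g_j^2)=1-f'(m)$, we have $\Omega\succeq cNI$ and $\det\Omega=f'(m)\prod_j(n_j+g_j^2)$.

Put $y_j=|\sin(\theta_j/2)|$. The inequality $|\sin((\theta_j+\theta_l)/2)|\le y_j+y_l$ gives $\operatorname{Re}\psi\le-2y^\top\Omega y\le-cN\|\theta\|^2$ on the whole domain. The third derivatives of $\psi$ are $O(N)$. By Laplace's method, the integral is $(1+o(1))(2\pi)^{d/2}(\det\Omega)^{-1/2}$.

Finally, the duplication and Stirling formulas give
$$n!\operatorname{Vol}(S^n)(2\pi)^{-n/2}\sim2\sqrt{\pi n}\,(n/e)^{n/2}.$$
Collecting terms and using $n_j-g_j^2=mg_j$, the exponent is $\ell(m)$ and the prefactor is $\kappa(m)$. ∎

The last auxiliary lemma shows that certain parts of the noise do not affect the maximum. Let $P_j$ be fixed projections of bounded rank, and put $\bar q(u)=\max_j\|P_ju_j\|$. Consider an orthogonal projection on tensors of the form
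$$\Pi=\Pi_0+\sum_j\Pi_j,\qquad (\Pi_j\mathbf A)_{(j)}=(I-P_j)\mathbf A_{(j)}B_j.\tag{A.5}$$
Here $B_j$ projects on a subspace of the range of $\bigotimes_{l\ne j}P_l$, and $\Pi_0$ is either $0$ or $\bigotimes_lP_l$.

**Lemma A.4.** *If $N^{-1/2}\ll r_N\le CN^{-1/2}\log N$, then*
$$\max_{\bar q(u)\le r_N}(\mathbf U-\Pi\mathbf U)(u)=M+o_P(N^{-1/2}).$$

*Proof.* Let $\tilde u$ attain the left side. It is independent of $\Pi\mathbf U$, so $(\Pi\mathbf U)(\tilde u)$ has conditional variance at most $Cr_N^{2(d-1)}=o(1/N)$. Since $M\ge\mathbf U(\tilde u)$, the left side is at most $M+o_P(N^{-1/2})$.

For the other direction, fix $v\in\mathbb S$. By rotation invariance, the following moments do not change if $v$ is instead uniform and independent of $\mathbf U$. Thus
$$\mathbb E\langle u_j^*,v_j\rangle^2=\frac1{N_j},\qquad \mathbb E\,\mathbf U(v_1,\dots,u_j^*,\dots,v_d)^2\le\frac{\mathbb E\|\mathbf U_{(j)}\|^2}{\prod_{l\ne j}N_l}=O(1).$$
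Let $v$ run over bases of the ranges of the $P_l$, and note that also $\mathbf U(v)=O_P(1)$. We obtain $\bar q(u^*)=O_P(N^{-1/2})$ and $(\Pi\mathbf U)(u^*)=O_P(1)\,\bar q(u^*)^{d-1}=O_P(1/N)$. So $u^*$ is feasible with probability tending to one, and its value is $M+O_P(1/N)$. ∎

## A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $t_x=s+\{x-\log(m_*/\kappa_*)\}/m_*$ and $F_N(x)=\Pr(M\le t_x)$.

As a function of $t=f(m)$, $\ell$ is concave, with derivative $-m$ and bounded second derivative. Lemma A.3 thus gives $\lambda(t_x)/m_*\to e^{-x}$ locally uniformly in $x$. It also gives $\lambda(t)\le Ce^{-m_*(t-s)}$ for $t_x\le t\le A\sqrt N$.

Apply (A.4) to the global maximum, and put $\omega=J_{t_x}/\mathbb EJ_{t_x}$. Then $F_N$ is absolutely continuous, with
$$F_N'(x)=\frac{\lambda(t_x)}{m_*}\,\mathbb E\big[\omega\,\mathbf 1\{e\text{ maximizes }H_{t_x}\}\big].\tag{A.6}$$
In particular, $F_N'$ is locally bounded uniformly in $N$, and $1-F_N(x)\le Ce^{-x}+o(1)$. We show that the expectation in (A.6) is $F_N(x)+o(1)$, locally uniformly in $x$. Write $t=t_x$.

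*Step 1: competing points.* Take $\gamma=N^{-1}\log^2N$. With probability tending to one, both conclusions of Lemma A.2 hold and $M\le C\sqrt N$. Since $|t-s|\le CN^{-1/2}\log N$, inequality (A.2) gives $|H_t(u)|<t$ whenever $\Gamma\ge\gamma$.

If $\Gamma<\gamma$ and $Q>1/2$, then $1-Q\le4\gamma$. In that case (A.1) and $\lambda_{\max}(W)\le t-\beta$ give $|H_t(u)|\le t$.

All remaining points lie in $\mathcal E=\{u:\max_jq_j\le\sqrt{2\gamma}\}$. So on this event, $e$ maximizes $H_t$ if and only if $\max_{\mathcal E}H_t\le t$.

*Step 2: removing the conditioning.* On $\mathcal E$, we have $|H_t-Z|\le C\sqrt N\gamma^{d/2}=o(N^{-1/2})$. Apply Lemma A.4 with $P_j$ the projection on the first coordinate. It gives $\max_{\mathcal E}H_t=M+o_P(N^{-1/2})$.

Since $F_N'$ is locally bounded, the indicator in (A.6) equals $\mathbf 1\{M\le t\}$ with probability tending to one. Since $\mathbb E\omega^2\le C$, the expectation in (A.6) is $\mathbb E[\omega\mathbf 1\{M\le t\}]+o(1)$.

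*Step 3: removing the weight.* For $1\le i\le N$, let $\omega_i$ be $\omega$ computed after exchanging the labels $1$ and $i$ in every mode. This exchange preserves $M$ and the law of $\mathbf U$. Hence $\omega$ may be replaced by $\bar\omega=N^{-1}\sum_i\omega_i$.

The variable $\omega_i$ depends only on entries with exactly $d-2$ indices equal to $i$. Each entry has this property for at most $d/(d-2)\le3$ values of $i$. In the Hoeffding decomposition with respect to the entries, each nonconstant component therefore occurs in at most three of the $\omega_i$. By Cauchy–Schwarz, $\operatorname{Var}\bar\omega\le3\operatorname{Var}(\omega)/N$. As $\mathbb E\bar\omega=1$, we get
$$\mathbb E[\omega\mathbf 1\{M\le t\}]=F_N(x)+O(N^{-1/2}).$$

*Step 4: conclusion.* We have shown that $F_N'(x)=e^{-x}F_N(x)+o(1)$ locally uniformly. Hence, for fixed $x<x'$,
$$F_N(x)\exp(e^{-x})=F_N(x')\exp(e^{-x'})+o(1).$$
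Let $N\to\infty$ and then $x'\to\infty$, using $1-F_N(x')\le Ce^{-x'}+o(1)$. ∎

**Proof of Theorem 3.2(i).** We count local maxima in the presence of the factor, as Ben Arous, Mei, Montanari, and Nica (2019) do for symmetric tensors. Let $\delta\le A\sqrt N$, where $A$ is large. By invariance, we may take $v$ uniform.

Given $v$, the likelihood ratio against pure noise is $\exp(\delta\mathbf Y(v)-\delta^2/2)$. Insert it in (A.4). In this proof $q_j=v_{j1}$ and $Q=\prod_jq_j$ carry signs. We have $H_t(v)=tQ+Z(v)$, and by (A.3),
$$1-\operatorname{Var}Z(v)=Q^2+\sum_j(1-q_j^2)p_j^2.$$
Tilting by $e^{\delta Z(v)}$ shifts $W$ by a matrix of Frobenius norm at most $\sqrt2\delta$. The density of $q_j$ is at most $C\sqrt N(1-q_j^2)^{(n_j-2)/2}$.

Now use Lemma A.3. Consider local maxima with value $t=f(m)\in[s,C\sqrt N]$ and overlaps $q$ with $v$, where $(m,q)$ ranges over a given set. Their expected number is at most $\exp(\sup\Psi+o(N))+e^{-N}$, where
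$$\Psi=\ell(m)+\frac12\sum_jn_j\log(1-q_j^2)+\delta tQ-\frac{\delta^2}2\Big[Q^2+\sum_j(1-q_j^2)p_j^2\Big].$$
The term $e^{-N}$ covers the region where some $1-q_j^2<1/N$.

Let $m>m_*$ and $\nu=\delta Q$. If $\nu\le0$, then $\Psi\le\ell(m)<0$. Otherwise,
$$\Psi=\ell(m)+\nu t-\frac{\nu^2}2+\frac12\sum_j\Big[n_j\log(1-q_j^2)-\nu^2\big(q_j^{-2}-1\big)\Big].$$
For fixed $\nu$, each bracket is strictly concave in $q_j^2$ and is maximal at $q_j^2=x_j(\nu)$. Hence
$$\Psi\le\ell(m)-\ell(\nu)+\nu\{f(m)-f(\nu)\}.$$

The right side equals $\ell(m)<0$ at $\nu=0$ and vanishes at $\nu=m$. Its derivative in $\nu$ is $f(m)-f(\nu)$. By strict convexity and $f'(m)>0$, this derivative is first negative (possibly on an empty interval), then positive up to $\nu=m$, and then negative. Thus $\Psi\le0$. Equality requires $\delta Q=m$ and $q_j^2=x_j(m)$, which force $\delta=\Delta(m)$.

The ratio $\Psi/N$ is an upper semicontinuous function of $(n_j/N,\delta/\sqrt N,m/\sqrt N,q)$. Fix $\eta>0$. By compactness, uniformly over $\delta\in[(1+\epsilon)\delta_*,A\sqrt N]$ and with probability tending to one, one of the following holds:

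- $\|\mathbf Y\|\le s+\eta\sqrt N$;
- $\|\mathbf Y\|$ is within $\eta\sqrt N$ of $f(m_\delta)$, and the overlaps are within $\eta$ of the claimed values.

For small $\eta$, the two ranges of $\|\mathbf Y\|$ are separated by at least $\eta\sqrt N$. Moreover, $\operatorname{Var}\|\mathbf Y\|\le1$, and $\mathbb E\|\mathbf Y\|$ is continuous in $\delta$ and at least $\delta$. The second case holds at $\delta=A\sqrt N$, so by continuity it holds on the whole interval. ∎

**Proof of Theorem 3.2(ii).** *Step 1: the divergence at $\delta_*$.* We use an area argument in the spirit of Méasson, Montanari, and Urbanke (2008). Let $\mathcal K(\delta)$ be the Kullback–Leibler divergence of the law of $\mathbf Y$ from that of $\mathbf U$. Then $\mathcal K=\delta^2/2-I(v;\mathbf Y)$, where $I$ is mutual information.

The I-MMSE identity of Guo, Shamai, and Verdú (2005) states that $dI/d\delta=\delta\,\mathbb E\|v-\mathbb E[v\mid\mathbf Y]\|_F^2$. Thus $\mathcal K$ is nondecreasing. For fixed $\eta>0$, part (i) gives on $[(1+\eta)\delta_*,A\sqrt N]$
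$$\mathcal K'(\delta)=\delta\,\mathbb E\|\mathbb E[v\mid\mathbf Y]\|_F^2\ge\delta\big(\mathbb E\langle\hat u,v\rangle\big)^2=\frac{m_\delta^2}\delta+o(\sqrt N).$$
By Proposition 2.1, $m_\delta^2/\delta=-d\ell(m_\delta)/d\delta$. So $\mathcal K(\delta)+\ell(m_\delta)$ is nondecreasing on this interval, up to an error $o(N)$.

Now take $\delta=A\sqrt N$ and $m=m_\delta$. The event that $\langle\hat u_j,v_j\rangle^2\ge x_j(m)-o(1)$ for all $j$ has probability tending to one. If $v$ were independent of $\mathbf Y$, its probability would be at most $e^{o(N)}\prod_j(1-x_j(m))^{n_j/2}$.

For any event $E$, data processing gives
$$\mathrm{KL}(P_1\|P_0)\ge P_1(E)\log\frac1{P_0(E)}-\log2.\tag{A.7}$$
Hence $I(v;\mathbf Y)\ge\frac12\sum_jn_j\log(n_j/g_j^2)-o(N)$. Using $\delta^2=m^2\prod_j(1+g_j/m)$ and $g_j\le n_j/m$, we obtain
$$\mathcal K(\delta)+\ell(m)\le\tfrac12\{\delta^2-mf(m)\}+o(N)\le CN/A^2+o(N),$$
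where $C$ does not depend on $A$. Letting $A\to\infty$ and $\eta\to0$ shows that $\mathcal K(\delta_*)=o(N)$.

*Step 2: the posterior.* Let $\delta\le(1-\epsilon)\delta_*$ and $b^2=\delta_*^2-\delta^2\ge cN$. Add an observation $\mathbf Y'=bv+\mathbf U'$ with independent noise. By sufficiency, the pair $(\mathbf Y,\mathbf Y')$ has divergence $\mathcal K(\delta_*)$ from pure noise.

Draw $v'$ from the posterior given $\mathbf Y$, and fix $\eta>0$. Under pure noise, the event $\{\mathbf Y'(v')\ge b\eta/2\}$ has probability at most $e^{-b^2\eta^2/8}$. Under the factor model, its probability is at least $\Pr(\langle v,v'\rangle>\eta)-o(1)$. By (A.7) and Step 1, $\Pr(\langle v,v'\rangle>\eta)\to0$.

*Step 3: total variation.* Let $L=\int e^{\delta\mathbf Y(u)-\delta^2/2}du$ be the likelihood ratio, where $du$ is the uniform law. Let $L_\eta$ be the same integral restricted to $\langle u,v\rangle\le\eta$. All expectations below are under the factor model. By Step 2, $L\le(1+o(1))L_\eta$ on an event $E$ with $\Pr(E)\to1$.

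Let $\rho_j=\langle u_j,v_j\rangle$ for an independent uniform $u$, and let $\rho=\prod_j\rho_j$. Then
$$\mathbb EL_\eta=\mathbb E\big[e^{\delta^2\rho}\mathbf 1\{\rho\le\eta\}\big].$$
Here $\delta^2\rho=O_P(N^{1-d/2})\to0$. On $\{\rho\le\eta\}$, we have $\delta^2\rho\le C\eta^{1-2/d}N\sum_j\rho_j^2$. The variables $\sqrt N\rho_j$ are independent and sub-Gaussian, so the integrand is uniformly integrable when $\eta$ is small. Thus $\mathbb EL_\eta\to1$.

By Hölder's inequality,
$$\mathbb EL^{-1/2}\ge(1-o(1))\Pr(E)^{3/2}(\mathbb EL_\eta)^{-1/2}\to1.$$
The left side is the Hellinger affinity of the two laws, so their total variation distance tends to zero. ∎

## A.3 Proofs for Section 4

Let $\Pi$ be as in (A.5), with $\Pi_0=0$ and $B_j=\mathbf X_{(j)}^\dagger\mathbf X_{(j)}$, where $\dagger$ is the Moore–Penrose inverse. If $k=0$, then $\hat{\mathbf X}=0$ and $\Pi=0$, and the next lemma is immediate.

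**Lemma A.5.** *In model (1), suppose that Assumptions 2.1 and 4.1 hold, $v\in\mathcal V$, and $0\le\delta\le C\sqrt N$. Then, uniformly in $u$,*
$$|(\hat{\mathbf X}-\mathbf X-\Pi\mathbf U)(u)|\le O_P(1)\,\frac{\sqrt N\,\bar q(u)^2+N^{-1/2}}{\log^2N},\qquad\text{and}\qquad \hat\sigma=1+O_P(N^{-3/2}).$$

*Proof.* Put $\mathbf V=\mathbf U+\delta v$, $\varepsilon=\sqrt N/\delta_0$, and $\varepsilon'=N^{d/2}/\delta_0^2$. Then $\varepsilon^2\le\varepsilon'\le\varepsilon$. Since $v\in\mathcal V$, we have $v_{(j)}B_j=0$ for all $j$.

Standard bounds for Gaussian matrices, see Vershynin (2018), Theorem 4.6.1, give
$$\|\mathbf V_{(j)}B_j\|=O_P(\sqrt N),\qquad \|\mathbf V_{(j)}\mathbf V_{(j)}^\top-(N_*/N_j)I\|=O_P(N^{d/2}).$$
Subtracting a multiple of the identity does not change eigenvectors. So $\hat P_j$ is the leading spectral projection of $\Sigma+E$, where $\Sigma=\mathbf X_{(j)}\mathbf X_{(j)}^\top$ and $\|E\|=O_P(\varepsilon\delta_0^2)$.

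By the first-order expansion of spectral projections, $\hat P_j-P_j$ equals $(I-P_j)E\Sigma^\dagger$ plus its transpose plus $O(\|E\|^2/\delta_0^4)$. Therefore
$$\hat P_j=P_j+A_j+A_j^\top+O_P(\varepsilon'),\qquad A_j=(I-P_j)\mathbf U_{(j)}\mathbf X_{(j)}^\dagger=O_P(\varepsilon).$$
In particular, $P_j\hat P_ju_j=P_ju_j+A_j^\top u_j+O_P(\varepsilon')$.

Expand $\mathbf X(\hat P_1u_1,\dots,\hat P_du_d)$ by multilinearity, and note that $\sum_j\mathbf X\times_jA_j=\Pi\mathbf U$. The result is
$$\mathbf X(u)+(\Pi\mathbf U)(u)+O_P\big(\delta_0\varepsilon'\bar q^{\,d-1}+\delta_0\varepsilon^2(\bar q+\varepsilon)^{d-2}\big).$$
Next,
$$\|\mathbf V\times_1\hat P_1\cdots\times_d\hat P_d\|\le\|\mathbf U\times_1P_1\cdots\times_dP_d\|+O_P(\varepsilon)\|\mathbf V\|=O_P(1).$$
So the contribution of $\mathbf V$ to $\hat{\mathbf X}(u)$ is $O_P((\bar q+\varepsilon)^d)$. The first claim follows from
$$\delta_0\varepsilon'\le\frac{\sqrt N}{\log^2N},\qquad \delta_0\varepsilon^2\le\frac1{\log^2N},\qquad \varepsilon\le N^{-1/2},\qquad \bar q\le\sqrt N\bar q^2+N^{-1/2}.$$

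A tensor $\mathbf A$ of bounded multilinear rank is a sum of boundedly many orthogonal rank-one tensors. Hence
$$\|\mathbf A\|_F\le C\|\mathbf A\|,\qquad |\langle\mathbf U,\mathbf A\rangle|\le CM\|\mathbf A\|_F.\tag{A.8}$$
Apply this to $\mathbf A=\mathbf Y-\hat{\mathbf X}-\mathbf U$, whose spectral norm is $O_P(\sqrt N)$ by the first claim. We get $N_*\hat\sigma^2=\|\mathbf U\|_F^2+O_P(N)=N_*+O_P(\sqrt{N_*})$. ∎

**Proof of Theorem 4.1.** (i) It suffices to show that $\|\mathbf Y-\hat{\mathbf X}\|=M+o_P(N^{-1/2})$. The claim then follows from Theorem 3.1 and the rate for $\hat\sigma$ in Lemma A.5. Assume $k\ne0$, and rotate so that $P_j$ projects on the first $k_j$ coordinates.

Fix $j$, $i\le k_j$, and $a\in[-1,1]$, and consider the set $\{u:u_{ji}=a\}$. On it, $\mathbf U(u)$ has covariance $(a^2+(1-a^2)\rho_j)\prod_{l\ne j}\rho_l$. Apply Lemma A.1 with $\nu=m_*$ and $c_l=g_l/\sqrt{n_l}$, and use $\ell(m_*)=0$. This gives
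$$\mathbb E\exp\Big(m_*\big[\max_{u_{ji}=a}\mathbf U(u)-s\big]\Big)\le Ce^{-m_*g_ja^2/2}.$$

By Jensen's inequality, the same bound holds for $\mathbf U-\Pi\mathbf U$, since $\Pi\mathbf U$ is centered and independent of it. Take a union bound over $i$, $j$, and a grid of mesh $N^{-2}$ in $\arccos a$. With probability tending to one,
$$(\mathbf U-\Pi\mathbf U)(u)\le s-c\sqrt N\bar q(u)^2+CN^{-1/2}\log N\quad\text{for all }u.$$

Let $r_N=N^{-1/2}\log^{3/4}N$. By this bound and Lemma A.5, with probability tending to one,
$$(\mathbf Y-\hat{\mathbf X})(u)\le s-cN^{-1/2}\log^{3/2}N\quad\text{whenever }\bar q(u)>r_N.$$
By Lemmas A.4 and A.5, the maximum over $\bar q(u)\le r_N$ is $M+o_P(N^{-1/2})$. By Theorem 3.1, this is $s+O_P(N^{-1/2}\log N)$, so it is the global maximum with probability tending to one.

(ii) Under $H_0$, the numerator of $\tilde T$ is at most $M$. For any admissible $\mathbf X'$, apply (A.8) to $\mathbf A=\mathbf X-\mathbf X'$:
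$$\|\mathbf Y-\mathbf X'\|_F^2\ge\|\mathbf U\|_F^2-2CM\|\mathbf A\|_F+\|\mathbf A\|_F^2\ge\|\mathbf U\|_F^2-C^2M^2.$$
Hence $\tilde T\le M+O_P(1/N)$, with an error bound that does not depend on $\mathbf X$. Now apply Theorem 3.1. ∎

**Proof of Theorem 4.2.** Both tests reject when their statistic, $T$ or $\tilde T$, exceeds a critical value of the form $s+o(1)$.

(i) Let $r=\|\mathbf X-\hat{\mathbf X}\|_F$ for $T$, and $r=\inf_{\mathbf X'}\|\mathbf X-\mathbf X'\|_F$ for $\tilde T$. The Eckart–Young theorem for $\mathbf X_{(j)}$ gives $r\ge A\sqrt N$. By (A.8), with probability tending to one, the statistic is at least
$$\frac{cr-C\sqrt N}{2+r/\sqrt{N_*}}.$$
This is increasing in $r$, and it exceeds $2s$ at $r=A\sqrt N$ when $A$ is large.

(ii) Suppose first that $\delta\le A\sqrt N$. Restrict $u$ by requiring $P_ju_j=0$ in two modes where $P_jv_j=0$. Then $(\Pi\mathbf U)(u)=0$, and Lemma A.5 gives
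$$(\mathbf Y-\hat{\mathbf X})(u)=(\delta v+\mathbf U)(u)+o_P(\sqrt N)$$
uniformly over such $u$. The restriction lowers two dimensions by bounded amounts, which changes $s$ and $\delta_*$ by $o(\sqrt N)$. Theorem 3.2(i) therefore gives $T\ge s+c\sqrt N$ with probability tending to one.

Now suppose that $\delta>A\sqrt N$. In a mode with $P_jv_j=0$, the nonzero singular values of $(\mathbf X+\delta v)_{(j)}$ are those of $\mathbf X_{(j)}$ together with $\delta$. So part (i) applies.

(iii) Draw each $v_j$ uniformly from the unit sphere in the range of $I-P_j$. Under this prior, the alternative differs from the null only in the block $\mathbf Y\times_1(I-P_1)\cdots\times_d(I-P_d)$. This block is independent of the rest of the data, and it follows the model of Theorem 3.2 with dimensions $N_j-k_j$. By Theorem 3.2(ii), the average power of any test exceeds its size by at most $o(1)$. ∎
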